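\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pa}{\textsc{pa}\xspace}
\newcommand{\iid}{\textsc{iid}\xspace}

\title{An Elementary Proof of Consistency in\\
General Preferential Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gao, van der Vaart,
Castro and van der Hofstad that the empirical estimator of a preferential
attachment function is almost surely consistent, under their original
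hypothesis. The limit theory of general branching processes is replaced by the
strong law of large numbers and an extremal argument for the lower limit of the
average preference. The limiting degree distribution is derived along the way.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{BA99} proposed \emph{preferential attachment} (\pa) as an explanation for
the heavy-tailed degrees seen in many real networks. In such a model a single
function determines how attractive a node of a given degree is to newcomers, and
a basic statistical task is to recover this function from data.

The model is as follows. Fix a \emph{\pa function} $f\colon\bbN_+\to[0,\infty)$.
At time $n=2$ the tree consists of an edge between $v_1$ and $v_2$. If
$d_1(n),\dots,d_n(n)$ are the degrees of $v_1,\dots,v_n$ at time $n$, then,
given the past, the next node $v_{n+1}$ is joined to $v_i$ with probability
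\[
  \frac{f(d_i(n))}{F(n)},\qquad\text{where}\quad F(n)=\sum_{j=1}^n f(d_j(n))
\]
is the \emph{total preference}. We write $N_k(n)$ and $N_{>k}(n)$ for the
numbers of nodes whose degree at time $n$ equals $k$ and exceeds $k$,
respectively.

For affine $f$ the total preference is not random, and the limit of $N_k(n)/n$
can be found from linear recursions \citep{BRST01,Mori02}. For nonlinear $f$ the
limit was predicted from rate equations, see \citet{KR01}, and established by
\citet{RTV07}. Under the hypothesis of the latter paper, \citet{GVCH17} proved
that the ratio $N_{>k}(n)/N_k(n)$, which needs only one snapshot of the tree,
is a consistent estimator of $f(k)$ up to scale.

Both \citet{RTV07} and \citet{GVCH17} obtain the convergence by quoting the
theorems of \citet{Nerman81} on general branching processes, and this is where
the difficulty lies. Nerman's theory involves the renewal theorem, an intrinsic
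martingale, the almost sure convergence of the normed population, and a further
argument for ratios in case the martingale limit vanishes. Other approaches
to the degree distribution cover fewer functions. \citet{CSV16} treat
$f(k)=o(k)$, in a wider class of graphs, by a fluid limit and the spectral theory
of quasi-compact semigroups. \citet{BBC26}, whose main concern is a model with
two communities, treat $f(k)=k^\gamma$ for a range of $\gamma$ by
infinite-dimensional stochastic approximation and a coupling of nonlinear Markov
processes. We know of no earlier proof in full generality that avoids the limit
theory of branching processes.

The contribution of this paper is such a proof. It uses two probabilistic limit
theorems: the strong law of large numbers for \iid integrable variables, and the
fact that $M(n)/n\to0$ almost surely for a martingale $M$ with bounded
increments. The main idea is not to try to prove that $F(n)/n$ converges, which
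is in fact false in general. Its \emph{lower limit} yields one linear inequality
for every degree, and on adding these inequalities we find that they must be
equalities. Besides the inequalities, this requires only a tightness estimate.

Several ingredients are borrowed. The construction by exponential clocks goes
back to \citet{AK68} and was used for this model by \citet{RTV07}. Discounting
at a rate below the Malthusian parameter, and splitting the children of the
first $n$ individuals into those born and those still to come, are devices from
\citet{Nerman81}. \citet{DO14} fed one-sided bounds on a random normalization
into drift estimates, in a bootstrap argument for \pa with fitness. The
last-exit argument in Lemma~\ref{lem:drift} is standard in stochastic
approximation \citep[see][]{Pemantle07}. Forcing equality along an extremal
subsequence is the idea behind the proof of the discrete renewal theorem by
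\citet{EFP49}. No result of these papers is assumed below.

Section~\ref{sec:main} describes the estimator and states the theorem.
Section~\ref{sec:clocks} proves the tightness estimate, and
Section~\ref{sec:consistency} proves consistency. Section~\ref{sec:discussion}
comments on the scope of the method.

\section{The Empirical Estimator and Main Result}
\label{sec:main}

For $k\ge1$, the count $N_{>k}$ goes up by one exactly when the incoming node
chooses a node of degree $k$, which happens with probability $f(k)N_k(n)/F(n)$.
This observation led \citet{GVCH17} to the \emph{empirical estimator}
\[
  \hat r_k(n)=\frac{N_{>k}(n)}{N_k(n)}.
\]
A tree on $n$ nodes has $n-1$ edges, so the numerators satisfy
\begin{equation}
\label{eq:edges}
  \sum_{k\ge1}N_{>k}(n)=\sum_{i=1}^n\bigl(d_i(n)-1\bigr)=n-2 .
\end{equation}

To guess the limit, suppose for a moment that $F(n)/n\to\lambda$ and
$N_{>k}(n)/n\to x_k$. Then we expect $\lambda x_k=f(k)(x_{k-1}-x_k)$, with
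$x_0=1$. For $\lambda>0$ the solution of this recursion and its sum are
\[
  q_k(\lambda)=\prod_{j=1}^k\frac{f(j)}{\lambda+f(j)},\qquad
  \rho_f(\lambda)=\sum_{k\ge1}q_k(\lambda)\in[0,\infty],
\]
and \eqref{eq:edges} suggests that $\rho_f(\lambda)=1$. The hypothesis of
\citet{GVCH17}, in force from now on, is that
\begin{equation}
\label{eq:M}
  \text{the range of $\rho_f$ contains an open neighbourhood of $1$.}\tag{M}
\end{equation}
It implies $f(1),f(2)>0$, since otherwise $\rho_f=q_1<1$. Hence $\rho_f$ is
strictly decreasing where it is finite, and there is exactly one $\lambda^*>0$
with $\rho_f(\lambda^*)=1$, the \emph{Malthusian parameter}. Put
\[
  p_k=q_{k-1}(\lambda^*)-q_k(\lambda^*)
     =\frac{\lambda^*}{\lambda^*+f(k)}\,q_{k-1}(\lambda^*),
  \qquad
  r_k=\frac{f(k)}{\sum_{j\ge1}f(j)p_j}.
\]

\begin{theorem}[\citealp{GVCH17}]
\label{thm:main}
Under \eqref{eq:M}, for every $k\ge1$ with $p_k>0$,
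\[
  \hat r_k(n)\xrightarrow{\text{a.s.}} r_k,\qquad\text{as } n\to\infty .
\]
\end{theorem}

The proof is in Section~\ref{sec:consistency}. If $f$ is positive, the theorem
covers every $k$. The case $p_k=0$ arises only if $f(j)=0$ for some $j<k$, and
then no node ever reaches degree $k$ and $\hat r_k(n)=0/0$ is undefined. We make
no assumption of monotonicity or growth on $f$ beyond \eqref{eq:M}.

\section{Borrowing tightness from exponential clocks}
\label{sec:clocks}

In this section we show that large values of $k$ contribute little to the sum
\eqref{eq:edges}. By \eqref{eq:M} we can fix $\theta>0$ with
\[
  1<\rho_f(\theta)<\infty .
\]
The first inequality will bound the ages of the nodes, and the second will turn
this into a bound on their degrees.

\subsection{The tree in continuous time}

Let $E_{i,k}$, for $i,k\ge1$, be independent exponential variables, where
$E_{i,k}$ has rate $f(k)$ and is infinite if $f(k)=0$. The sum
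$T_{i,k}=E_{i,1}+\dots+E_{i,k}$ will be the age of $v_i$ at the birth of its
$k$-th child. The nodes $v_1$ and $v_2$ have birth times $\sigma_1=\sigma_2=0$,
and start with degree $1$ and no children. Given the first $n$ nodes, $v_{n+1}$
is born at time
\[
  \sigma_{n+1}=\min_{i\le n}\bigl(\sigma_i+T_{i,d_i(n)}\bigr),
\]
as a child of the node that attains the minimum. The birth times are
nondecreasing, and they are finite because $f(1)>0$.

Given the history up to $\sigma_n$, the remaining waiting times
$\sigma_i+T_{i,d_i(n)}-\sigma_n$, for $i\le n$, are independent and exponential
with rates $f(d_i(n))$. This follows by induction: at a birth, the clocks that
did not ring keep their law by lack of memory, while the parent and the child
start fresh ones. So the minimum is attained by $v_i$ with probability
$f(d_i(n))/F(n)$, and we have constructed the model of Section~\ref{sec:intro}.

Set $X_{i,k}=\e^{-\theta T_{i,k}}$. The sequences $(X_{i,k})_{k\ge1}$ are \iid
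in $i$, and $\bbE X_{i,k}=q_k(\theta)$. We shall average them with monotone
random weights. For $w_1\ge\dots\ge w_n>0$ and real numbers $y_i$, summation by
parts gives
\begin{equation}
\label{eq:abel}
  \sum_{i=1}^n w_iy_i=\sum_{m=1}^{n-1}m(w_m-w_{m+1})\,\bar y_m+nw_n\,\bar y_n,
  \qquad \bar y_m=\frac1m\sum_{i=1}^m y_i .
\end{equation}
The coefficients of the averages $\bar y_m$ are nonnegative and add up to
$\sum_{i\le n}w_i$. As the identity is deterministic, the weights may depend on
the $y_i$ in any way.

\subsection{Ages of the nodes}

\begin{lemma}
\label{lem:ages}
Almost surely,
$\displaystyle C:=\sup_{n\ge2}\frac1n\sum_{i=1}^n\e^{\theta(\sigma_n-\sigma_i)}<\infty$.
\end{lemma}

\begin{proof}
Choose $K$ and $\delta>0$ with $\sum_{k=1}^Kq_k(\theta)>1+\delta$, and let
$y_i=\sum_{k=1}^KX_{i,k}$. By the strong law there is almost surely an
$m_0\ge2$ such that $\bar y_m\ge1+\delta$ for all $m\ge m_0$. Define
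\[
  g(t)=\e^{-\theta\max(t,\,\sigma_{m_0})},\qquad w_i=g(\sigma_i).
\]
The function $g$ is nonincreasing and satisfies
$g(t)\e^{-\theta s}\le g(t+s)$ for $s\ge0$. Let $n\ge m_0$. Since
$w_1=\dots=w_{m_0}$, only averages with $m\ge m_0$ appear in \eqref{eq:abel},
and therefore
\[
  (1+\delta)\sum_{i=1}^n w_i
  \le\sum_{i=1}^n w_iy_i
  \le\sum_{i=1}^n\sum_{k=1}^K g(\sigma_i+T_{i,k})
  \le\sum_{j=1}^n w_j+Knw_n .
\]
For the last inequality, split the pairs $(i,k)$ in two groups. If $k<d_i(n)$,
then the $k$-th child of $v_i$ is a node $v_j$ with $j\le n$, and the term
equals $w_j$; different pairs give different $j$. For each of the remaining
pairs, at most $Kn$ in number, $\sigma_i+T_{i,k}\ge\sigma_n$ and the term is at
most $w_n$.

Thus $\sum_{i\le n}w_i\le Knw_n/\delta$. Since $w_i\ge w_1\e^{-\theta\sigma_i}$
and $w_n=\e^{-\theta\sigma_n}$, we obtain
$\sum_{i\le n}\e^{\theta(\sigma_n-\sigma_i)}\le Kn/(\delta w_1)$ for all
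$n\ge m_0$.
\end{proof}

\subsection{Nodes of high degree}

\begin{lemma}
\label{lem:tight}
Almost surely,
$\displaystyle\lim_{L\to\infty}\,\sup_{n\ge2}\frac1n\sum_{k>L}N_{>k}(n)=0$.
\end{lemma}

\begin{proof}
If $d_i(n)>k$, then $\sigma_i+T_{i,k}\le\sigma_n$, that is,
$\e^{\theta(\sigma_n-\sigma_i)}X_{i,k}\ge1$. By \eqref{eq:abel} with the weights
$\e^{\theta(\sigma_n-\sigma_i)}$, and by Lemma~\ref{lem:ages},
\[
  \frac1n\sum_{k>L}N_{>k}(n)
  \le\frac1n\sum_{i=1}^n\e^{\theta(\sigma_n-\sigma_i)}\sum_{k>L}X_{i,k}
  \le C\sup_{m\ge1}A_m(L),
  \qquad A_m(L)=\frac1m\sum_{i=1}^m\sum_{k>L}X_{i,k}.
\]
As $\rho_f(\theta)<\infty$, almost surely every $A_m(L)$ is finite and decreases
to $0$ as $L\to\infty$. Given a rational $\varepsilon>0$, choose $L_0$ with
$\sum_{k>L_0}q_k(\theta)<\varepsilon$. By the strong law, $A_m(L_0)<\varepsilon$
for all but finitely many $m$. Taking $L\ge L_0$ large enough to deal with these
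exceptions gives $\sup_mA_m(L)\le\varepsilon$.
\end{proof}

\section{Consistency of the Empirical Estimator}
\label{sec:consistency}

The clocks play no further role. We first determine the limiting degree
distribution, recovering a result of \citet{RTV07}. Let
\[
  a=\liminf_{n\to\infty}\frac{F(n)}{n},
\]
which a priori may be random or infinite. By \eqref{eq:edges} we have
$2N_{>2}(n)\le n$, so at least half of the nodes have degree $1$ or $2$, and
$a\ge\frac12\min\{f(1),f(2)\}>0$.

\begin{proposition}
\label{prop:degrees}
Almost surely, $a=\lambda^*$ and $N_{>k}(n)/n\to q_k(\lambda^*)$ for every
$k\ge0$. In particular, $N_k(n)/n\to p_k$ for every $k\ge1$.
\end{proposition}

\begin{proof}
Fix a realization for which the conclusions of Lemma~\ref{lem:tight} and of
Lemma~\ref{lem:drift} below hold. The vectors $(N_{>k}(n)/n)_{k\ge0}$ lie in a
countable product of copies of $[0,1]$, which is sequentially compact. Let
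$x=(x_k)_{k\ge0}$ be any limit point. Then $x_0=1$, and by \eqref{eq:edges} and
Lemma~\ref{lem:tight},
\begin{equation}
\label{eq:mass}
  \sum_{k\ge1}x_k=1 .
\end{equation}
Lemma~\ref{lem:drift} gives $f(k)(x_{k-1}-x_k)\ge cx_k$ for all $k\ge1$ and all
finite $c\in(0,a]$. Since $x_k>0$ for some $k\ge1$, it follows that $a<\infty$
and
\begin{equation}
\label{eq:ineq}
  f(k)(x_{k-1}-x_k)\ge a\,x_k,\qquad k\ge1 .
\end{equation}

First take for $x$ a limit point along a subsequence on which $F(n)/n\to a$.
Fatou's lemma, applied to $F(n)/n=\sum_kf(k)N_k(n)/n$, yields
\[
  a\ \ge\ \sum_{k\ge1}f(k)(x_{k-1}-x_k)\ \ge\ a\sum_{k\ge1}x_k\ =\ a .
\]
So for this $x$ equality holds in \eqref{eq:ineq} for every $k$, which means
that $x_k=q_k(a)$. Now \eqref{eq:mass} reads $\rho_f(a)=1$, whence
$a=\lambda^*$.

Next let $x$ be an arbitrary limit point. Iterating \eqref{eq:ineq} gives
$x_k\le q_k(\lambda^*)$ for all $k\ge1$. Both sides sum to $1$, so they are
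equal. The limit point is therefore unique, and the sequence converges to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By definition $f(k)p_k=\lambda^*q_k(\lambda^*)$, and summing over $k$ gives
$\sum_jf(j)p_j=\lambda^*$. If $p_k>0$, then by Proposition~\ref{prop:degrees},
almost surely,
\[
  \hat r_k(n)\to\frac{q_k(\lambda^*)}{p_k}=\frac{f(k)}{\lambda^*}=r_k .\qedhere
\]
\end{proof}

It remains to show that a lower bound on the total preference is handed on from
each degree to the next.

\begin{lemma}
\label{lem:drift}
Almost surely, for every finite $c\in(0,a]$ and every $k\ge1$,
\[
  \liminf_{n\to\infty}\frac{f(k)N_k(n)-c\,N_{>k}(n)}{n}\ge0 .
\]
\end{lemma}

\begin{proof}
Write $F_k(n)=f(k)N_k(n)$ for $k\ge1$, and $F_0(n)=F(n)$. For every $k\ge0$, the
increment $N_{>k}(m+1)-N_{>k}(m)$ equals $1$ with conditional probability
$F_k(m)/F(m)$, given the trees up to time $m$, and equals $0$ otherwise. Hence
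\[
  M_k(n)=N_{>k}(n)-\sum_{m=2}^{n-1}\frac{F_k(m)}{F(m)}
\]
is a martingale with increments bounded by $1$, and almost surely $M_k(n)=o(n)$
for every $k$. Fix such a realization. The rest of the proof is deterministic,
so $c$ may depend on the realization.

Put $U_k=F_k-cN_{>k}$ for $k\ge0$. For $k\ge1$ the relation
$N_k=N_{>k-1}-N_{>k}$ gives
\begin{align*}
  U_k&=f(k)N_{>k-1}-\bigl(f(k)+c\bigr)N_{>k},\\
  f(k)(U_{k-1}-U_k)&=f(k)F_{k-1}-\bigl(f(k)+c\bigr)F_k .
\end{align*}
The first line shows that $U_k$ falls by at most $f(k)+c$ in one step. The two
lines together show that
\begin{equation}
\label{eq:drift}
  U_k(n)=\sum_{m=2}^{n-1}\frac{f(k)}{F(m)}\bigl(U_{k-1}(m)-U_k(m)\bigr)+R_k(n),
\end{equation}
where $R_k(n)=f(k)M_{k-1}(n)-(f(k)+c)M_k(n)=o(n)$. In words, $U_k$ drifts
towards $U_{k-1}$.

We prove by induction on $k$ that the negative part $U_k(n)^-$ is $o(n)$. For
$U_0(n)=F(n)-cn$ this holds because $c\le a$. Let $k\ge1$, and set
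$b_n=\max_{2\le m\le n}U_{k-1}(m)^-$, which is $o(n)$ by the induction
hypothesis. Since $U_k(2)\ge0$, there is a last time $l\in\{2,\dots,n\}$ at
which $U_k(l)\ge-b_n$. For $l<m<n$ we have $U_k(m)<-b_n\le U_{k-1}(m)$, so these
$m$ contribute nonnegative terms to \eqref{eq:drift}. If $l<n$, it follows that
\[
  U_k(n)\ge U_k(l+1)+R_k(n)-R_k(l+1)
        \ge-b_n-\bigl(f(k)+c\bigr)-2\max_{2\le m\le n}|R_k(m)| .
\]
The final bound also holds if $l=n$, and it is $o(n)$. This completes the
induction.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

We have derived consistency from the linear relations \eqref{eq:mass} and
\eqref{eq:ineq}, without determining the growth of the continuous-time
population. We close with a remark and two questions, none of which is needed
for the proof.

\paragraph{Why the lower limit?}
Under \eqref{eq:M} the ratio $F(n)/n$ need not even be bounded. Let $f(k)=1$ for
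odd $k$ and $f(k)\ge1$ for even $k$. Then $q_k(\lambda)\le(1+\lambda)^{-k/2}$,
so $\rho_f$ is finite and continuous on $(0,\infty)$ and decreases from $\infty$
to $0$. Thus \eqref{eq:M} holds. The first time $n_j$ at which some node has
degree $2j$ is finite by Proposition~\ref{prop:degrees}, and its law depends
only on $f(1),\dots,f(2j-1)$. We can therefore choose $f(2),f(4),\dots$ in turn
so that $\bbP(jn_j>f(2j))\le2^{-j}$. By the Borel--Cantelli lemma, almost surely
$F(n_j)/n_j\ge j$ for all large $j$.

\paragraph{Graphs with cycles.}
Section~\ref{sec:consistency} uses only one-step transition probabilities, the
edge count and tightness. Independent clocks enter only in
Section~\ref{sec:clocks}. Can tightness be proved as simply, under the analogue
of \eqref{eq:M}, when each node arrives with several edges?

\paragraph{Rates of convergence.}
The proof of Proposition~\ref{prop:degrees} passes to subsequences and gives no
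rate. Is there a quantitative version, and does it allow the degree $k$ to grow
with $n$?

\end{document}
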